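# The Price of Task Sequencing: Tight Bounds for Greedy Allocation of a Task Batch on Heterogeneous Multi-Resource Servers

Claude

*Autonomous unpublished manuscript*

**Abstract**—In two-stage scheduling, a sequencer orders a batch of tasks, and a greedy allocator puts each task on the feasible server of largest marginal gain. We ask how much of the optimal gain of a batch a *perfect* sequencer can recover. For any fixed number $d$ of resources and arbitrary task–server profits, we prove that the worst-case ratio between the optimal allocation and the best order is
$$\Theta\big(\kappa+(1+\log\min\{N,R\})^{d-1}\big).$$
Here $N\ge2$ is the batch size, $R$ measures how much the servers' resource proportions differ, and $\kappa$ bounds the ratio of launching cost to gain. Thus two resources already make the loss unbounded, and the losses due to launching costs and to capacities add rather than multiply. A randomized polynomial-time sequencer attains the bound in expectation. For $d\ge2$, $\kappa=0$ and large constant $R$, even approximating the best order much better is NP-hard under randomized reductions. With one resource and no launching costs, the worst ratio over all batch sizes is exactly 2.

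**Index Terms**—task sequencing, greedy optimization, price of serial dictatorship, approximation algorithm

## 1 Introduction

A cloud data center earns the value of the tasks it completes, and pays for executing them and for launching servers. To maximize the difference, Yang and Shen [1] divide scheduling into two stages. A learned policy orders each arriving batch, and a greedy rule places the tasks in that order. They state a guarantee of $1/(1+\kappa)$ for the greedy rule, and rely on the learned order to close the remaining distance to the optimum.

This design limits what can be learned. The policy chooses when a task moves, but not where it goes. However well it is trained, it can do no better than the best permutation. *How good is the best permutation?*

If each server holds one task and launching is free, the best permutation is optimal [2]. Real servers have several resources, in different proportions, and launching a server makes it more attractive to later tasks. We determine the combined effect of these features on a single batch. Throughout, $d$ is fixed, asymptotic constants depend only on $d$, and logarithms are binary unless a base is shown.

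Our contributions are the following.

- We construct batches on which every order loses a factor $\Omega(\kappa+(1+\log\min\{N,R\})^{d-1})$. The logarithmic term occurs even with free launching and all profits in $[1,2]$ (Theorem 2).
- We design a randomized polynomial-time sequencer whose expected gain matches this bound in $N$, $R$ and $\kappa$ simultaneously (Theorem 7).
- For $d\ge2$, $\kappa=0$ and large constant $R$, we show that approximating the best order within $\Omega((\log R)^{d-1}/(\log\log R)^{d+1})$ is NP-hard under randomized reductions (Theorem 3).
- For one resource, we show that the worst loss over all batch sizes lies between $2+\kappa$ and $2+2\kappa$ (Theorem 9).

Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bounds. Sections 4 and 5 describe the sequencer, and Section 6 analyzes it. Section 7 treats a single resource, and Section 8 concludes.

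## 2 Related Work

Earlier work falls into two categories, according to whether the algorithm controls the allocation or only the order.

In the first category, the rounding of Shmoys and Tardos [3] gives a 2-approximation for maximum generalized assignment, as observed by Chekuri and Khanna [4]. Fleischer et al. [5] turn a $\beta$-approximation for packing one server into a $(\beta/(1+\beta)-\varepsilon)$-approximation for many servers. One server with $d$ resources admits an approximation scheme [6]. Hence, without launching costs, a third of the optimum can be obtained in polynomial time. However, a greedy allocator need not reproduce these allocations in any order.

In the second category, the closest work is by Caragiannis and Rathi [2]. They introduce the *price of serial dictatorship*, of which our ratio is an instance. They show that it is 1 for bipartite matchings and arborescences, and between $3/2$ and 2 for maximum satisfiability. Imamura and Kawase [7] show that matroid structure is necessary for serial dictatorships to produce all Pareto efficient matchings. Zhou et al. [8] show that list scheduling can exclude every optimal schedule from the reach of a learned policy, for makespan on task graphs. To our knowledge, the price has not been determined for knapsack capacities, with or without launching costs.

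We use three familiar ideas: ordering tasks by density, dividing an instance into classes as in classify-and-select [9], and reading a picking order from prices [10]. The geometric lower bound, the filters that remove the dependence on $R$, and the argument that makes $\kappa$ additive are new as far as we know.

## 3 System Model and Problem Formulation

### 3.1 System Model

We use the model of [1] for one batch. There are $N$ tasks, $M$ servers and $d$ resources. Task $i$ has a nonzero demand $r_i\in\mathbb R_{\ge0}^d$. Server $j$ has a capacity $a_j\in\mathbb R_{>0}^d$ and a launching cost $c_j\ge0$.

The *profit* $p_{ij}$ is the value of task $i$ on server $j$ minus its execution cost. Execution lengths depend on both task and server, so we impose no structure on profits except
$$g_{ij}:=p_{ij}-c_j>0,\qquad c_j\le\kappa\, g_{ij}.\tag{1}$$

An *allocation* places some of the tasks on servers, within the capacities. Its gain is its total profit minus the launching costs of the servers used.

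A server is *open* if it holds a task, and *closed* otherwise. The marginal gain of task $i$ is $p_{ij}$ on an open server and $g_{ij}$ on a closed one. The greedy allocator gives each task the server of largest marginal gain among those with room for it, breaking ties by lowest index. The task *earns* that marginal gain. If no server has room, it earns nothing.

In [1] every task must be placed. Our lower bounds carry over by adding one large spare server with no launching cost and arbitrarily small profits.

### 3.2 Problem Formulation

Let $OPT$ be the largest gain of an allocation, and $SEQ$ the largest gain of the greedy allocator over all orders. The *spread* of the servers is
$$\max_{j,j',k,l}\frac{a_{jk}/a_{jl}}{a_{j'k}/a_{j'l}}.$$
For example, with CPU and memory it is the largest factor by which memory per core differs between two servers.

The *price of sequencing* $\Gamma_d(N,R,\kappa)$ is the supremum of $OPT/SEQ$ over instances satisfying (1) with at most $N$ tasks, spread at most $R$, and $OPT>0$. We assume $N\ge2$ and $1\le R\le\infty$.

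The model also describes a later batch of an online system. Take $a_j$ to be the remaining capacity, and put $c_j=0$ for running servers. An exhausted resource can be given a positive capacity below every positive demand. The benchmark is then the best allocation of that batch from the current state. We claim no competitive ratio across batches.

### 3.3 Problem Hardness

Both theorems of this section use the following construction. Let $d\ge2$, take integers $q,n\ge1$ and $L\ge2$, and put
$$V=\Big\{v\in\mathbb Z^d:\ 0\le v_k<q\text{ for }k<d,\ \ \sum_{k=1}^d v_k=0\Big\}.$$
Then $|V|=q^{d-1}$. A server of type $v\in V$ has capacity $(L^{v_1},\dots,L^{v_d})$. A task of type $u\in V$ has demand $(L^{u_1},\dots,L^{u_d})/n$. Since $|u_k-v_k|\le dq$, the spread is at most $L^{2dq}$.

The *distance* of a placement of type $u$ on type $v$ is
$$D(u,v)=\max_k(u_k-v_k).$$
It is an integer in $[0,dq]$, and it is zero only if $u=v$.

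A server is *saturated* if it lacks room for a task of some type in $V$. A saturated server stays saturated. A placement is *late* if its server is already saturated, and *early* otherwise.

**Lemma 1.** *Each server receives at most $dnL^{-t}$ placements of distance at least $t$, and fewer than $L^{dq}$ late placements.*

*Proof:* A placement of distance at least $t$ uses at least a fraction $L^t/n$ of one of the server's $d$ resources. This gives the first claim.

If type $u$ does not fit, then less than $L^{u_k}/n$ remains of some resource $k$. Every task needs at least $L^{u_k-dq}/n$ of that resource. This gives the second claim. □

**Theorem 2.** *For every fixed $d\ge1$,*
$$\Gamma_d(N,R,\kappa)=\Omega\big(\kappa+(1+\log\min\{N,R\})^{d-1}\big).$$

*Proof:* First take two tasks and two servers of equal capacity, each with room for both tasks. Server 1 has launching cost 0 and profits $1+\varepsilon$. Server 2 has launching cost $\kappa$ and profits $1+\kappa$. Greedy always uses server 1, while $OPT\ge2+\kappa$. Hence $\Gamma_d\ge1+\kappa/2$.

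Put $q=\lfloor\log\min\{N,R\}/(3d)\rfloor$. If $d=1$ or $q=0$, we are done. Otherwise it suffices to prove $\Gamma_d=\Omega(q^{d-1})$.

Let $L=2$, $m=q^{d-1}$ and $n=m2^{dq}$. Create one server and $n$ tasks of each type. There are $mn\le2^{3dq}\le N$ tasks, and the spread is at most $R$. Launching is free, and the profit of type $u$ on type $v$ is $1+D(u,v)/(dq)$. Thus each task goes to a *farthest* server with room. Placing all tasks on their own types shows that $OPT\ge mn$.

Fix any order and any integer $t\ge0$. Consider the first early placement of distance $t$, if there is one, and let $u$ be the type of its task. Every server $v$ with $D(u,v)>t$ offered a higher profit, so it was already saturated. Consequently, all early placements of distance $t$ use servers in
$$\{v\in V:D(u,v)\le t\}.$$
For such $v$, the coordinates of $u-v$ sum to zero and are at most $t$. They therefore lie in $[-(d-1)t,t]$, and the set has at most $(dt+1)^{d-1}$ elements.

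By Lemma 1, the total number of placements, late and early, is at most
$$m2^{dq}+dn\sum_{t\ge0}(dt+1)^{d-1}2^{-t}=O(n).$$
Every profit is at most 2, so $OPT/SEQ=\Omega(m)$. □

Next we compare a sequencer only with the best order. Bhangale and Khot [11] prove that there is a constant $\gamma>0$ with the following property. For every sufficiently large constant $\Delta$, approximating maximum independent set within $\gamma\Delta/\log^2\Delta$ in graphs of maximum degree $\Delta$ is NP-hard under randomized reductions.

**Theorem 3.** *For every $d\ge2$ there is $\gamma_d>0$ such that the following holds for every sufficiently large constant $R$. On instances with $\kappa=0$ and spread at most $R$, it is NP-hard under randomized reductions to find an order whose gain is within a factor*
$$\gamma_d\,(\log R)^{d-1}/(\log\log R)^{d+1}$$
*of $SEQ$.*

*Proof:* Take a graph with $\nu\ge2$ vertices, maximum degree at most $\Delta$ and independence number $\alpha$. Put
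$$q=\lceil(\Delta+1)^{1/(d-1)}\rceil,\qquad L=d(\Delta+1),\qquad n=(\Delta+1)L^{dq}.$$
Color the graph properly with $\Delta+1$ elements of $V$. For each vertex, create one server and $n$ tasks whose type is its color. These tasks have profit 2 on the neighbors' servers, 1 on their own server, and $1/\nu$ elsewhere. Launching is free.

Suppose the tasks of a maximum independent set come first. By induction, the servers of that set receive only their own tasks during this phase, so each task finds room on its own server and earns at least 1. Hence $SEQ\ge\alpha n$.

Conversely, fix any order. Let $S$ consist of the vertices whose server receives an early placement of one of its own tasks. At the time of such a placement, all neighboring servers are saturated. Thus $S$ is independent, and these placements earn at most $n|S|$.

By Lemma 1, placements on neighbors earn at most $2\nu dn/L=2\nu n/(\Delta+1)$. Late placements on a task's own server earn at most $\nu L^{dq}=\nu n/(\Delta+1)$. Placements of profit $1/\nu$ earn at most $n$. Let $S'$ be the larger of $S$ and a largest color class. The gain of the order is then at most $5n|S'|$.

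A $\rho$-approximate order therefore yields a $5\rho$-approximate independent set. The logarithm of the spread is $O(\Delta^{1/(d-1)}\log\Delta)$, so we may take $\Delta=\Theta((\log R/\log\log R)^{d-1})$. The theorem follows from [11]. □

## 4 Framework of Target-Guided Sequencing

Our sequencer first computes a *target*: an allocation with at least a third of the maximum total profit, ignoring launching costs [5], [6]. Let $T$ be the set of tasks it places. For $i\in T$, call its target server $h(i)$ its *home*, and $w_i=p_{i,h(i)}$ its *weight*. Write $w(S)=\sum_{i\in S}w_i$. Then $OPT\le3w(T)$.

The sequencer then simulates several *runs* of the allocator. Each run starts with all servers empty and *sends* tasks to the allocator one at a time. Earnings are nonnegative, so any run extends to a complete order with at least the same gain.

A task is *pending* if it has not been sent in the current run. A pending task is *ready* if its home is open and has room for it. Task $i$ *threatens* server $j$ if $r_i\le a_j$ and $g_{ij}\ge w_i$. The greedy rule and (1) give three facts about a task $i$ when it is sent.

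- **(F1)** If its home has room, it earns at least $w_i/(1+\kappa)$.
- **(F2)** If it is ready, it earns at least $w_i$. In particular, it can open only a server that it threatens.
- **(F3)** If it threatens a closed server, it earns at least $w_i$.

## 5 Algorithm Description

A task $i\in T$ is *large* if $r_{ik}>a_{h(i)k}/16$ for some $k$, and *small* otherwise. Alg. 1 gives the whole procedure, and its components are defined below.

> **Algorithm 1** Target-Guided Sequencing
>
> **Input:** A batch and the servers. **Output:** An order.
>
> 1. Compute the target.
> 2. *Large run.* From each home that has large tasks, choose a heaviest one. Send the chosen tasks by nonincreasing weight, skipping any whose home has no room.
> 3. Select a set $I$ of small tasks, and divide its set of homes $h(I)$ into classes.
> 4. For each class $C$, perform the *class run*. Let $X_C$ be the set of tasks sent or stranded in it.
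> 5. Perform the *final run* on $Y=I\setminus\bigcup_C X_C$.
> 6. Return the run of largest gain, with the unsent tasks appended.

### 5.1 Task Selection

For $Q>1$, the *$Q$-level* of $x>0$ is $\lfloor\log_Qx\rfloor$. The *$Q$-filter* makes the following random choices independently for each resource $k$. It chooses $e_k\in\{0,1\}$ uniformly and groups the levels into blocks $\{2z+e_k-1,\,2z+e_k\}$, $z\in\mathbb Z$. It then colors each block red or blue, independently and uniformly. The block of a number is the block of its level.

Task $i$ passes the filter if, for every $k$:

1. the level of $a_{h(i)k}$ is the upper level of its block;
2. that block is red;
3. $r_{ik}$ is zero, lies in that same block, or lies in a blue block.

Let $I$ be the set of small tasks that pass both a $4$-filter and an independent $4N$-filter.

If $R\le16N^2$, put $\mu_{jk}=1$. Otherwise let $\mu_{jk}$ be the largest integer power of $4N$ not exceeding $a_{jk}$. Put $\hat a_{jk}=a_{jk}/\mu_{jk}$ and $b_j=\hat a_{jd}$. Two servers of $h(I)$ belong to the same *class* if they have the same vector
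$$\big(\lfloor\log(\hat a_{jk}/b_j)\rfloor\big)_{k<d}.$$
Each ratio $\hat a_{jk}/b_j$ varies over the servers by a factor of at most $\min\{R,16N^2\}$. Hence the number of classes is at most
$$P=(2+\log\min\{R,16N^2\})^{d-1}.$$

The *size* of task $i$ is $s_i=b_{h(i)}\sum_k r_{ik}/a_{h(i)k}$, and its *density* is $w_i/s_i$. Since the target is feasible,
$$\sum_{i\in I:\,h(i)=j}s_i\le d\,b_j.\tag{2}$$

### 5.2 Task Sequencing

The class runs and the final run follow Alg. 2.

> **Algorithm 2** Ready-First Run
>
> **Input:** A set $Z\subseteq I$ and a rule defining *seeds*.
>
> 1. While some task of $Z$ is ready, send a densest such task. Call the tasks sent here *regular*.
> 2. If a seed exists, send one and return to step 1.
> 3. Stop. A pending task of $Z$ whose home is open is called *stranded*.

In the run for class $C$, we take $Z=\{i\in I:h(i)\in C\}$. A seed is any pending task of $I$, whatever its home, that threatens a closed server of $C$.

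In the final run, we take $Z=Y$. A seed is any pending task of $Y$ whose home is closed.

## 6 Algorithm Analysis

### 6.1 Approximation Ratio Analysis

#### 6.1.1 Basic idea

Within a class, the $d$ resources behave like one, so density order loses only a constant factor to blocking. Choosing the heaviest class and applying (F1) would give the product $O((1+\kappa)P)$.

To obtain a sum, we let tasks of other classes launch the servers of a class. Every task sent in a class run earns its full weight, so these runs pay no factor $\kappa$. Among the tasks left over, none threatens the home of another. All remaining classes can then be served in one run, which pays $\kappa$ but not $P$.

#### 6.1.2 Proof

We establish three lemmas and then combine them.

**Lemma 4.** *Each small task belongs to $I$ with probability at least $64^{-d}$. Moreover, let $i\in I$ and $j\in h(I)$ satisfy $r_i\le a_j$. Then, for every $k$:*

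*(a) $r_{ik}\le a_{jk}/4$;*

*(b) if $j$ and $h(i)$ are in the same class, then $r_{ik}/a_{jk}\le2s_i/b_j+1/(4N)$.*

*Proof:* Each of the three filter conditions holds with probability at least $1/2$, given the preceding ones. There are $d$ resources and two filters, which gives the probability bound.

For $Q\in\{4,4N\}$, we claim that
$$r_{ik}>a_{jk}/Q\ \Longrightarrow\ a_{jk}\text{ and }a_{h(i)k}\text{ have the same $Q$-level}.\tag{3}$$
Since $j$ is the home of a task that passed, $a_{jk}$ has the upper level of a red block. The level of $r_{ik}\in(a_{jk}/Q,a_{jk}]$ is the same or one lower, so $r_{ik}$ lies in this red block. By condition 3, it is also the block of $a_{h(i)k}$. Condition 1 now gives (3).

For (a), suppose $r_{ik}>a_{jk}/4$. Then (3) gives $a_{jk}>a_{h(i)k}/4$. Hence $r_{ik}>a_{h(i)k}/16$, which is impossible because $i$ is small.

For (b), we may assume $r_{ik}>a_{jk}/(4N)$. Then $\mu_{jk}=\mu_{h(i)k}$, either by definition or by (3). Since the two servers share a class,
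$$\frac{r_{ik}}{a_{jk}}=\frac{r_{ik}}{a_{h(i)k}}\cdot\frac{\hat a_{h(i)k}}{\hat a_{jk}}\le\frac{r_{ik}}{a_{h(i)k}}\cdot\frac{2b_{h(i)}}{b_j}\le\frac{2s_i}{b_j}.\qquad\square$$

**Lemma 5.** *At every moment of the final run, all ready tasks of $Y$ have the same home.*

*Proof:* Let $j\in h(Y)$ belong to class $C$. If $j$ had opened in the run for $C$, all tasks of $I$ with home $j$ would have been sent or stranded. They would all lie in $X_C$, contrary to $j\in h(Y)$. So $j$ stayed closed. That run ended with no seed, so every task of $I$ that threatens $j$ was sent and lies in $X_C$. Therefore no task of $Y$ threatens a server of $h(Y)$.

By (F2), a regular task of the final run never opens a server of $h(Y)$. A task becomes ready only when its home opens, so tasks of $Y$ become ready only when a seed is sent. Just before that, none is ready, and the seed opens at most one server. □

**Lemma 6.** *In each class run and in the final run, the weight of the stranded tasks is at most $8d$ times the weight of the regular tasks.*

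*Proof:* Fix a server $j$ that is the home of a stranded task. Let $i$ be a densest stranded task with home $j$, and let $\theta$ be its density. By (2), the stranded tasks with home $j$ weigh at most $\theta db_j$.

Consider the first moment at which $j$ has no room for $i$. Let $F_j$ be the set of tasks then on $j$, excluding the one that opened it. Task $i$ was ready whenever a task $f\in F_j$ was chosen. Hence $f$ is regular and has density at least $\theta$.

Moreover, $h(f)$ is in the class of $j$. In a class run this follows from the choice of $Z$. In the final run, Lemma 5 gives $h(f)=j$.

Let $k$ be a resource in which $i$ does not fit. By Lemma 4(a), task $i$ and the task that opened $j$ each need at most $a_{jk}/4$. Lemma 4(b) and $|F_j|\le N$ therefore give
$$\frac12<\sum_{f\in F_j}\frac{r_{fk}}{a_{jk}}\le\frac2{b_j}\sum_{f\in F_j}s_f+\frac14 .$$
Thus $w(F_j)\ge\theta\sum_{f\in F_j}s_f>\theta b_j/8$. The stranded tasks with home $j$ weigh at most $8d\,w(F_j)$. The sets $F_j$ are disjoint, and summing over $j$ proves the lemma. □

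**Theorem 7.** *Alg. 1 has expected gain at least $OPT/O(\kappa+P)$. Consequently, for every fixed $d\ge1$ and all $N\ge2$, $1\le R\le\infty$ and $\kappa\ge0$,*
$$\Gamma_d(N,R,\kappa)=\Theta\big(\kappa+(1+\log\min\{N,R\})^{d-1}\big).$$

*Proof:* Let $G$ be the largest gain of a run.

*Large tasks.* Each server is the home of at most $15d$ large tasks. So the chosen tasks carry at least a $1/(15d)$ fraction of the weight of the large tasks. If a chosen task is skipped, its home holds an earlier task that is at least as heavy. The chosen tasks have distinct homes, so the skipped weight is at most the sent weight. By (F1), the large tasks weigh at most $30d(1+\kappa)G$.

*Class runs.* By (F2) and (F3), every task sent in a class run earns at least its weight. Lemma 6 gives $w(X_C)\le(8d+1)G$.

*Final run.* Every task of $Y$ is sent or stranded. Suppose the seeds earn $G_1$ and the regular tasks earn $G_2$. By (F1), (F2) and Lemma 6,
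$$w(Y)\le(1+\kappa)G_1+(8d+1)G_2\le(\kappa+8d+1)G.$$

Adding the last two estimates over all classes gives
$$w(I)\le\big(\kappa+(8d+1)(P+1)\big)G.\tag{4}$$
By Lemma 4, the small tasks weigh at most $64^d\,\mathbb E[w(I)]$. Hence
$$OPT\le3w(T)\le3\Big[30d(1+\kappa)+64^d\big(\kappa+(8d+1)(P+1)\big)\Big]\mathbb E[G].$$
Since $G\le SEQ$, this bounds $\Gamma_d$ from above. Theorem 2 supplies the matching lower bound. □

#### 6.1.3 Comparison with earlier guarantees

Theorem 3 of [1] states that every order earns at least $OPT/(1+\kappa)$. This is correct when capacities never bind, since each task then earns at least $\max_jg_{ij}\ge\max_jp_{ij}/(1+\kappa)$.

It fails under the capacity constraint of that paper. The induction in [1] identifies the problem left after a greedy step with the one left after an optimal step, although their remaining capacities differ. Theorem 2 shows that choosing the order well cannot repair the statement, even when $\kappa=0$.

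For tasks of moderate size, however, the best order achieves the factor $1+\kappa$ up to an additive term independent of $\kappa$.

**Theorem 8.** *Suppose the spread is at most $R<\infty$, and $r_i\le a_j$ implies $r_i\le a_j/4$ for all $i,j$. Then*
$$OPT\le\Big(\kappa+(8d+1)\big(1+(2+\log R)^{d-1}\big)\Big)\,SEQ.$$
*The coefficient 1 of $\kappa$ cannot be reduced.*

*Proof:* Use an optimal allocation as the target, and take $I=T$ and all $\mu_{jk}=1$. Lemma 4(a) holds by assumption, and the proof of Lemma 4(b) needs no filter. So (4) holds with $P=(2+\log R)^{d-1}$, and $OPT\le w(I)$.

For the last claim, use the first instance in the proof of Theorem 2 with $N\ge4$ identical tasks, where either server has room for all of them. Its ratio tends to $1+\kappa$ as $N\to\infty$ and $\varepsilon\to0$. □

### 6.2 Time Complexity Analysis

For fixed $d$ and rational input, the target is computed in polynomial time [5], [6]. The filters need colors only for the $O(d(N+M))$ blocks that occur. There are at most $M+2$ runs of at most $N$ steps, and each step takes $O(dNM)$ arithmetic operations. Alg. 1 therefore runs in polynomial time.

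## 7 The Single-Resource Case

For $d=1$ the spread is 1, and Theorem 7 gives $\Theta(1+\kappa)$. We now sharpen the constant.

**Theorem 9.** *We have $2+\kappa\le\sup_N\Gamma_1(N,1,\kappa)\le2+2\kappa$. In particular, without launching costs this supremum is exactly 2.*

*Proof:* *Upper bound.* Put $g'_{ij}=g_{ij}+\varepsilon(M-j)$. For small $\varepsilon>0$, these numbers rank the closed servers strictly for each task, exactly as greedy does. Over the pairs with $r_i\le a_j$, solve
$$\max\sum_{i,j}g'_{ij}x_{ij}\quad\text{s.t.}\quad\sum_jx_{ij}\le1,\quad\sum_ir_ix_{ij}\le a_j,\quad x\ge0.$$
By (1), the value is at least $OPT/(1+\kappa)$. Let $x$ be optimal. An optimal dual solution satisfies $z_i+r_iy_j\ge g'_{ij}$, with equality whenever $x_{ij}>0$.

The rounding of [3], [4] gives an integral assignment of at least the same value that uses only pairs with $x_{ij}>0$. In it, each server becomes feasible after the removal of at most one task. On each server, keep the better of that task and the rest. The resulting allocation is feasible and retains at least half the value.

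List the servers by nonincreasing $y_j$, and send their retained tasks server by server. If $i$ is retained on $j$, and a later server $j'$ has $r_i\le a_{j'}$, then
$$g'_{ij'}\le z_i+r_iy_{j'}\le z_i+r_iy_j=g'_{ij}.$$
So $i$ never chooses a closed later server while $j$ has room. By induction, each server is empty when its turn begins, and has room for each of its retained tasks. Each such task earns at least $g_{ij}$. Letting $\varepsilon\to0$ proves the bound.

*Lower bound.* Take servers $1,\dots,m$ with no launching cost and a hub with launching cost $\kappa$, all of capacity 1. For each $j\le m$, create two tasks:

- a big task of demand 1, with $g=1$ on server $j$ and $g=2$ on the hub;
- a tiny task of demand $1/m$, with $g=1+\varepsilon$ on server $j$ and $g=1$ on the hub.

All other values of $g$ are $\varepsilon$. Placing the big tasks on their own servers and the tiny tasks on the hub gains $(2+\kappa)m-\kappa$.

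In any order, the tiny tasks that precede the first big task go to their own servers. That big task then fills the hub. No server $j$ can hold both of its tasks, so $SEQ\le2+m(1+3\varepsilon)$. Let $\varepsilon\to0$ and $m\to\infty$. □

## 8 Conclusion

For one batch and a fixed number of resources, we determined up to a constant factor the worst-case loss from controlling a greedy allocator only through the task order. Each resource beyond the first costs a logarithmic factor, and launching costs contribute an additive $\Theta(\kappa)$. The lower bound applies to every sequencer, learned or not, and a randomized polynomial-time sequencer matches it in expectation.

The lower bound uses tasks that rank the servers differently, and it does not predict the loss on typical workloads. We have not optimized the constants, which grow rapidly with $d$. Their true dependence on $d$ remains open, as does the exact single-resource price for $\kappa>0$.
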